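# HOW SLOW ARE THE OPTIMAL AND NATURAL PRECONDITIONERS?

Claude

*Autonomous unpublished manuscript*

## PCG convergence curves for symmetric Toeplitz systems with one zero

**Abstract.** We consider $n\times n$ symmetric Toeplitz systems whose generating function $f\ge0$ is Lipschitz, vanishes only at the origin, and is analytic there with a zero of order $2m$. The right-hand side is symmetric or skew-symmetric, and the arithmetic is exact. We study the preconditioned conjugate gradient (PCG) method with the *optimal* circulant ($m\ge1$), the *optimal* τ matrix ($m\ge2$) and the *natural* τ matrix ($m\geq 2$, $f\in C^2[0,\pi]$ with a corner at $\pi$). The worst-case error after $sN$ steps is $\exp(-N(\Phi(s)+o(1)))$, where $N$ is an explicit multiple of a power of $n$ and $\Phi$ is given by elementary formulas. Except for the lowest $m$ in the two optimal cases, we prove a cutoff: the worst-case relative error tends to 1 for $s<s_*$ and is exponentially small for $s>s_*$. For $f=x^4$, the natural τ matrix needs asymptotically $0.995\sqrt n$ steps on the parity class where it is positive definite, and $1.014\sqrt n$ steps on the class that carries all its negative eigenvalues.

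## 1. Introduction

Let $f$ be an even, nonnegative, $2\pi$-periodic function, and let $A=A_n(f)$ have the entries
$$[A]_{j,k}=\frac1{2\pi}\int_{-\pi}^{\pi}f(t)\cos((j-k)t)\,dt .$$
We are interested in the number of PCG steps needed to solve $A\mathbf x=\mathbf b$ when $f$ has a zero.

For positive and sufficiently regular $f$, the optimal circulant [8] and the optimal and natural τ matrices [4] give superlinear convergence [6, 17]. A zero of $f$ can destroy this property. For the optimal preconditioners, the works [18, 9, 10] estimate the number of outlying eigenvalues by a power of $n$, and the theory of [1] turns such estimates into upper bounds on the work. Other papers construct preconditioners that match the zero [17, 7, 13].

Serra [17] closes with two observations. The optimal preconditioners are slow for zeros of high order. The natural τ matrix is fast for $1-e^{-x^2}$ but slow for $x^4$, and he attributes this to its few negative eigenvalues. We ask how many steps these methods really need, and how many of them are due to the negative eigenvalues. Counting outliers cannot decide this, since many outliers cost a single step if they are close enough together. We know of no earlier sharp iteration count for these three preconditioners in this setting.

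We answer both questions in exact arithmetic, for one zero of order $2m$ at the origin and for right-hand sides of one parity. The hypotheses on $f$ are (F) and Table 1 below. To each preconditioner we attach an even integer $\theta\ge2$ and a scale $N$, which is asymptotically the number of preconditioned eigenvalues below $1/2$ in the parity class. We then find the whole convergence curve on the logarithmic scale. If $\theta>2$, reducing the worst-case error by any fixed factor takes $(s_*+o(1))N$ steps. For a positive definite preconditioner,
$$s_*=\frac{\sqrt\pi\,\Gamma(1+1/\theta)}{\Gamma(1/2+1/\theta)}\,(\sinh t)^{2/\theta}\coth t,\qquad\text{where } t\coth t=\theta/2 .$$

We use the constrained equilibrium problem of [14, 11], which Beckermann and Kuijlaars applied to conjugate gradients [2, 3]. Their theory concerns a number of steps proportional to $n$, and its lower bounds assume that the eigenvalues are separated. Here the limiting eigenvalue distribution is a point mass, so we must work on the smaller scale $N$, and we must prove the separation. A further argument is needed to pass from exponential rates to a fixed tolerance.

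Section 2 describes the preconditioners. Section 3 locates and separates the preconditioned eigenvalues. Section 4 solves the equilibrium problem, and Section 5 proves the main theorem. Section 6 compares the formulas with the experiments of [17], and Section 7 returns to the negative eigenvalues.

## 2. The three preconditioners

We assume throughout:

**(F)** $f$ is even, $2\pi$-periodic, Lipschitz, positive on $(0,\pi]$, and analytic near $0$, with $f(x)=x^{2m}(1+O(x^2))$.

The leading coefficient 1 is only a normalization. The letters $c,C$ denote positive constants independent of $n$.

The matrices $C_{\rm opt}$ and $\tau_{\rm opt}$ are the Frobenius projections of $A$ onto the circulant algebra and the τ (sine transform) algebra. The natural matrix $\tau(A)$ has as eigenvalues the values of the Fourier sum of $f$ of degree $n-1$ at the points $j\pi/(n+1)$ [4, 17]. Let $P$ be one of these three matrices.

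Both $A$ and $P$ preserve the two *parity classes*, formed by the vectors with $y_k=y_{n+1-k}$ and by those with $y_k=-y_{n+1-k}$. Every system therefore splits into two independent halves. We fix one class $\mathcal S$ and define $\theta,\varepsilon_n,\sigma$ by Table 1.

**Table 1.** In the last row the upper sign refers to the symmetric class.

| $P$ | hypotheses | $\theta$ | $\varepsilon_n$ | $\sigma$ |
|---|---|---|---|---|
| $C_{\rm opt}$ | $m\ge1$ | $2m$ | $\frac1{2\pi n}\int_0^\pi \frac{f(t)\,dt}{\sin^2(t/2)}$ | $+1$ |
| $\tau_{\rm opt}$ | $m\ge2$ | $2m-2$ | $\frac1{4\pi n}\int_0^\pi \frac{f(t)\,dt}{\sin^4(t/2)}$ | $+1$ |
| $\tau(A)$ | $m\ge2$, $f\in C^2[0,\pi]$, $f'(\pi)\ne0$ | $2m$ | $\frac{\lvert f'(\pi)\rvert}{\pi n^2}$ | $\pm(-1)^n\operatorname{sgn}f'(\pi)$ |

In the last case $n$ runs through integers of one parity, and we discard any $n$ for which $P$ is singular on $\mathcal S$. Put
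$$\alpha=\frac1\theta,\qquad N=\frac n{2\pi}\,\varepsilon_n^{\alpha},\qquad\text{so that}\quad c\sqrt n\le N\le Cn^{1-\alpha}.$$

For $\mathbf y\in\mathcal S$ let $\hat y(x)=\sum_k y_k\cos((k-\frac{n+1}2)x)$, with the sine replacing the cosine in the skew class. On $\mathcal S$ the matrix $P$ has orthonormal eigenvectors $\mathbf v_i$ and eigenvalues $p_i$, where
$$\mathbf y^T\mathbf v_i=\gamma_i\,\hat y(\xi_i),\qquad \gamma_i\asymp n^{-1/2},\qquad \xi_i=\xi_1+\frac{2\pi(i-1)}{n'}\in[0,\pi].$$
For circulants, $n'=n$ and $\xi_1\in\{0,2\pi/n\}$. For τ matrices, $n'=n+1$ and the nodes are $j\pi/(n+1)$, with $j$ odd in the symmetric class and even in the skew class.

**Lemma 2.1.** *We have $\max_i|p_i-f(\xi_i)|\to0$. Moreover, there are a fixed $\delta>0$, numbers $\tilde\varepsilon_n\sim\varepsilon_n$, and functions $\Xi=\Xi_n$ holomorphic in $|x|<\delta$ and real on the real axis, such that for large $n$*
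$$p_i=f(\xi_i)\bigl(1+\sigma\phi(\xi_i)\bigr)\quad(0<\xi_i<\delta),\qquad \phi=\tilde\varepsilon_n\,\Xi^{-\theta}.$$
*Here $\Xi(x)=x+O(x^2)$ uniformly in $n$, and $|\Xi'-1|\le1/(10\theta)$. If $\xi_1=0$, then $\sigma=1$ and $p_1>0$.*

*Proof.* Let $D(t)=\sin(nt/2)/\sin(t/2)$. For the optimal matrices, $p_i$ is an average of $f$ against a nonnegative kernel bounded by $\frac Cn\left(D(t-\xi_i)^2+D(t+\xi_i)^2\right)$. For the natural one it is a Fourier sum. As $f$ is Lipschitz, $p_i-f(\xi_i)=O(n^{-1}\log n)$ in all cases.

For the second claim it suffices to write $p_i-f(\xi_i)=\xi_i^{2m-\theta}B_n(\xi_i)$, where $B_n$ is holomorphic and $O(\varepsilon_n)$ in a fixed disc, is real on the real axis, and has $B_n(0)\sim\sigma\varepsilon_n$. We then take $\tilde\varepsilon_n=|B_n(0)|$, define $\Xi$ by the stated formula, and decrease $\delta$. Below, $x=\xi_i$ and all integrals are over $[-\pi,\pi]$.

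*Optimal circulant.* The eigenvalue is the Fejér mean of $f$, and $nx/2\in\pi\mathbb Z$. Hence
$$p_i-f(x)=\frac1{2\pi n}\int\frac{f(t)-f(x)-f'(x)\sin(t-x)}{\sin^2((t-x)/2)}\,\sin^2\frac{nt}2\,dt .$$
The quotient is holomorphic in $x$ near $0$ and bounded uniformly in $t$. The value at $x=0$ follows from the Riemann–Lebesgue lemma.

*Optimal τ.* Here $p_i=\mathbf v_i^TA\mathbf v_i$. For $x=j\pi/(n+1)$, summing geometric series gives
$$\Bigl|\sum_k(\mathbf v_i)_ke^{\mathbf ikt}\Bigr|^2=\frac{\sin^2x\,\bigl(1-(-1)^j\cos(n+1)t\bigr)}{(n+1)(\cos t-\cos x)^2}.$$
The averages of $1$ and $\cos t$ against this kernel are $1$ and $\cos x$. Write $f(t)=F(\cos t)$, with $F$ analytic near 1. In terms of a divided difference,
$$p_i-f(x)=\frac{\sin^2x}{2\pi(n+1)}\int F[\cos t,\cos x,\cos x]\,\bigl(1-(-1)^j\cos(n+1)t\bigr)\,dt .$$
The sign $(-1)^j$ is constant on $\mathcal S$. Since $m\ge2$, we have $F[\cos t,1,1]=f(t)/(4\sin^4(t/2))$, and we conclude as before.

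*Natural τ.* Let $G_x(t)=(f(t)-f(x))/\sin((t-x)/2)$. Dirichlet's formula gives
$$p_i-f(x)=\frac{(-1)^j}{2\pi}\int G_x(t)\sin\bigl((n-\tfrac12)t+\tfrac32x\bigr)\,dt .$$
Integrate by parts twice. The first boundary terms cancel because $G_x(-\pi)=-G_x(\pi)$, so the right side is $O(n^{-2})$ in a complex disc. At $x=0$ it equals $(-1)^{j+n+1}f'(\pi)/(\pi n^2)+o(n^{-2})$. ∎

Our final results are unchanged if $N$ is multiplied by $1+o(1)$. In the proofs we therefore define $N$ with $\tilde\varepsilon_n$ in place of $\varepsilon_n$.

## 3. The preconditioned spectrum

Let $R=\sigma(P-A)$, and let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $R\mathbf y=\nu A\mathbf y$ on $\mathcal S$. The eigenvalues of $P^{-1}A$ on $\mathcal S$ are $\sigma/(\nu_j+\sigma)$. Since $\lambda_{\min}(A)\ge cn^{-2m}$ [16], we have $|\nu_j|\le Cn^{2m}$.

Define $\Lambda\mathbf v_i=f(\xi_i)\mathbf v_i$ and $\Delta=\sigma(P-\Lambda)$. Let $\mathcal V_r$ consist of the vectors of $\mathcal S$ whose first $r+m$ entries vanish. For large $r$ with $r+m<n/2$,
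$$\mathbf y^T\Lambda\mathbf y=(1+O(1/r))\,\mathbf y^TA\mathbf y,\qquad \mathbf y^TR\mathbf y=\mathbf y^T\Delta\mathbf y+O(1/r)\,\mathbf y^TA\mathbf y\qquad(\mathbf y\in\mathcal V_r).\tag{1}$$
This follows from the approximation argument of [6, 17]. Apply Jackson's theorem to the positive Lipschitz function $f/(2-2\cos x)^m$. It yields a cosine polynomial $g$ of degree at most $r+m$ with $g=f\,(1+O(1/r))$. The matrix of the algebra with eigenvalues $g(\xi_i)$ differs from $A_n(g)$ only in the first and last $r+m$ rows, so the two quadratic forms agree on $\mathcal V_r$.

**Lemma 3.1.** *Fix $K,\eta>0$. Only $O(1)$ of the $\nu_j$ lie below $-\eta$, and for some fixed $j_0$,*
$$\nu_j=(N/j)^\theta\bigl(1+O(j^{-\alpha})\bigr)\qquad(j_0\le j\le KN).$$

*Proof.* The eigenvalues of the pencil $(\Delta,\Lambda)$ are $d_i=\sigma(p_i/f(\xi_i)-1)$, with $d_1=+\infty$ if $\xi_1=0$. By Lemma 2.1 they are positive and decreasing for $\xi_i<\delta$, and uniformly $o(1)$ for $\xi_i\geq\delta$. The first claim follows from (1) with a large fixed $r$.

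For $i\le 2KN$, the number $d_i$ is the $i$-th largest, and
$$d_i=(N/i)^\theta\bigl(1+O(1/i)+O(i/n)\bigr).$$
Take $r=\lceil\sqrt j\,\rceil$. By (1) and the minimax theorem,
$$(1-C/r)\,d_{j+r+m}-C/r\le\nu_j\le(1+C/r)\,d_{j-r-m}+C/r .$$
Both $j^{-1/2}$ and $j/n$ are $O(j^{-\alpha})$, which gives the second claim. ∎

Lemma 3.1 still allows the eigenvalues to form exponentially tight groups, which would accelerate PCG. We exclude this as follows. Each close pair produces an approximate eigenvector with a smooth transform, and there is room for only a few such vectors.

**Lemma 3.2.** *Fix $\eta>0$. There is a constant $M$ such that, after $O(\log^2n)$ of the eigenvalues in $[\eta,\infty)$ are deleted, the remaining ones in $[\eta,\infty)$ differ pairwise by at least $n^{-M}$.*

*Proof.* Choose a maximal family of disjoint pairs of eigenvalues in $[\eta,\infty)$, counted with multiplicity, whose gaps are less than $n^{-M}$. We must bound the number $L$ of pairs. Exponents denoted by $C$ will not depend on $M$.

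*Step 1: the action of $A$.* For $\mathbf y\in\mathcal S$ we have
$$\widehat{A y}(x)=\frac1{2\pi}\int f(t)\hat y(t)D(t-x)\,dt,$$
and the same formula with $f=1$ reproduces $\hat y(x)$. Subtracting, we obtain
$$\widehat{Ay}(\xi_i)=f(\xi_i)\hat y(\xi_i)+(-1)^i\psi_y(\xi_i)\qquad(\xi_i<\delta),$$
where
$$\psi_y(x)=-\frac1{2\pi}\int G_x(t)\,\sin\frac{nt-n'\xi_1+(n'-n)x}2\;\hat y(t)\,dt .$$
The function $\psi_y$ is holomorphic and bounded by $C\|\mathbf y\|_2$ in $|x|<\delta$.

*Step 2: one pair.* Let $\nu$ be one member of a pair. Let $\mathbf w$ lie in the span of the pair's two $A$-orthonormal eigenvectors, with $\|\mathbf w\|_A=1$. Then $\|\mathbf w\|_2\le Cn^m$ and $\|(R-\nu A)\mathbf w\|_2\le Cn^{-M}$. For $0<\xi_i<\delta$ this gives
$$f(\xi_i)(\phi(\xi_i)-\nu)\,(-1)^i\hat w(\xi_i)-(\sigma+\nu)\psi_w(\xi_i)=O(n^{1/2-M}).\tag{2}$$
For large $n$ there is $x_*\in(0,\delta/4)$ with $\phi(x_*)=\nu$. Put
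$$H(x)=\frac{f(x)(\phi(x)-\nu)}{x-x_*},\qquad Y_w(x)=\frac{(\sigma+\nu)(\psi_w(x)-\psi_w(x_*))}{(x-x_*)H(x)} .$$
Consider the region $\Omega=\{1/n\le|x|\le\delta/2,\ |\arg x|\le1/(2\theta)\}$. We have
$$H(x)=-\frac{\nu f(x)}{\Xi(x)^\theta}\cdot\frac{\Xi(x)-\Xi(x_*)}{x-x_*}\sum_{l=0}^{\theta-1}\Xi(x)^l\,\Xi(x_*)^{\theta-1-l}.$$
On $\Omega$ every term of the sum has argument less than $\pi/3$ in modulus. Hence $|H|\ge c|x|^{2m-1}\geq n^{-C}$ there, and $Y_w$ is holomorphic and bounded by $n^C$.

Set $e_i(\mathbf w)=(-1)^i\hat w(\xi_i)-Y_w(\xi_i)$. Then (2) becomes
$$(\xi_i-x_*)H(\xi_i)\,e_i(\mathbf w)=(\sigma+\nu)\psi_w(x_*)+O(n^{1/2-M}).$$
Each $e_i$ is linear in $\mathbf w$. We can therefore choose $\mathbf w$ so that $e_i(\mathbf w)=0$ at the positive node $\xi_i\le\delta/4$ nearest to $x_*$. It follows that $(\sigma+\nu)\psi_w(x_*)=O(n^{1/2-M})$. The other positive nodes in $(0,\delta/4]$ are at distance at least $\pi/n'$ from $x_*$. Thus $e_i(\mathbf w)=O(n^{C-M})$ at all positive nodes up to $\delta/4$.

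Split $[2/n,\delta/4]$, which contains these nodes, into $O(\log n)$ dyadic intervals. Each lies in a Bernstein ellipse of fixed shape contained in $\Omega$. So on each interval $Y_w$ is within $n^{-M}$ of a polynomial of degree $O(\log n)$.

Let $\Pi$ be the orthogonal projection onto the span of the $\mathbf v_i$ with $\xi_i\le\delta/4$. We have shown that $\Pi\mathbf w$ is within $O(n^{C-M})$ of a subspace $\mathcal U$ of the range of $\Pi$. This subspace has dimension $O(\log^2n)$ and is the same for all pairs. A node at $0$ adds one dimension.

*Step 3: counting.* The $L$ vectors $\mathbf w$ are $A$-orthonormal, and $\mathbf y^TR\mathbf y\ge\eta\,\mathbf y^TA\mathbf y$ on their span. Fix a large $r$ and suppose that $L>\dim\mathcal U+r+m$. Then the span contains a vector $\mathbf y\in\mathcal V_r$ with $\|\mathbf y\|_A=1$ and $\Pi\mathbf y\perp\mathcal U$.

For $M$ large, $\|\Pi\mathbf y\|_2=O(\sqrt L\,n^{C-M})=o(1)$. Since $f\ge c$ on $[\delta/4,\pi]$, Lemma 2.1 and (1) give
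$$\mathbf y^T\Delta\mathbf y\le o(1)+o(1)\,\mathbf y^T\Lambda\mathbf y=o(1).$$
By (1) again, $\mathbf y^TR\mathbf y\le o(1)+C/r<\eta$. This is a contradiction. ∎

## 4. A constrained equilibrium measure

By Lemma 3.1, the counting measure of the $\nu_j$, divided by $N$, tends on $(0,\infty)$ to $d\rho=\alpha u^{-\alpha-1}du$. Put
$$T(b)=c_\theta b^{-\alpha},\qquad c_\theta=\frac{\sqrt\pi\,\Gamma(1+\alpha)}{\Gamma(1/2+\alpha)} .$$
Call $\beta>0$ *admissible* if $(\theta-2)\beta<2$ in the case $\sigma=1$, or if $(\theta+4)\beta<2$ in the case $\sigma=-1$. Write $\beta=\sinh^{-2}t$ in the first case and $\beta=\cosh^{-2}t$ in the second, with $t>0$. Set
$$s_\beta=T(\beta)\sqrt{1+\sigma\beta},\qquad \Phi_\beta=2ts_\beta-\theta T(\beta).$$
Explicitly,
$$\begin{aligned}\sigma=+1:&\quad s_\beta=c_\theta(\sinh t)^{2/\theta}\coth t,&&\Phi_\beta=s_\beta\,(2t-\theta\tanh t),\\ \sigma=-1:&\quad s_\beta=c_\theta(\cosh t)^{2/\theta}\tanh t,&&\Phi_\beta=s_\beta\,(2t-\theta\coth t).\end{aligned}\tag{3}$$
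On the admissible range $s_\beta$ increases strictly with $t$, and it tends to infinity.

If $\theta>2$, the function $\Phi_\beta$ changes sign exactly once, at some $t_*>0$. The corresponding $\beta$ is admissible. For $\sigma=1$ this follows from $\theta-2=2(t_*\coth t_*-1)<2\sinh^2t_*$. For $\sigma=-1$ it follows from $\theta\ge4$ and $\cosh^2t_*>1+\theta^2/4$. If $\theta=2$, then $\sigma=1$ and we put $t_*=0$.

Let $s_*$ be the value of $s_\beta$ at $t_*$, which is the limit $\pi/2$ when $\theta=2$. Define a continuous function $\Phi$ by
$$\Phi(s)=0\quad(0\le s\le s_*),\qquad \Phi(s_\beta)=\Phi_\beta>0\quad(t>t_*).$$

**Lemma 4.1.** *For admissible $\beta$ there is a measure $\mu$ on $(0,\infty)$ of mass $s_\beta$ with the following properties.*

1. *Its density is positive, continuous, and $O(u^{-1/2})$ at $0$. Also $\mu\le\rho$, with equality on $[\beta,\infty)$.*
2. *The function $V(z)=\int\log|z-u|\,d\mu(u)-s_\beta\log|z+\sigma|$ equals $-\Phi_\beta$ on $[0,\beta]$. On $[0,\infty)$ we have $V\ge-\Phi_\beta$ if $\Phi_\beta\ge0$, and $V>0$ if $\Phi_\beta<0$.*

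*Proof.* We superpose arcsine measures, as in [5]. Let $d\omega_b=du/(\pi\sqrt{u(b-u)})$ on $[0,b]$. A beta integral gives $\rho=\int_0^\infty\omega_b\,|T'(b)|\,db$. Let
$$d\omega^\sigma=\frac{\sqrt{1+\sigma\beta}}{1+\sigma u}\,d\omega_\beta$$
be the balayage onto $[0,\beta]$ of the unit mass at $-\sigma$. Define
$$\mu=\int_\beta^\infty\omega_b\,|T'(b)|\,db-T(\beta)\,\omega_\beta+s_\beta\,\omega^\sigma .$$

The mass of $\mu$ is $s_\beta$, and $\mu=\rho$ on $[\beta,\infty)$. On $(0,\beta)$ its density, multiplied by $\pi\sqrt u$, is
$$\int_\beta^\infty\frac{|T'(b)|\,db}{\sqrt{b-u}}+\sigma T(\beta)\frac{\sqrt{\beta-u}}{1+\sigma u}.\tag{4}$$
This is positive if $\sigma=1$. If $\sigma=-1$, the first term is at least $2T(\beta)/((\theta+2)\sqrt\beta)$ and the second is at least $-T(\beta)\sqrt\beta/(1-\beta)$. Their sum is positive by admissibility.

At $\beta=u$, formula (4) gives the density of $\rho$. Its derivative in $\beta$ is
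$$-\frac{T(\beta)\,[\alpha-\sigma(\frac12-\alpha)\beta]}{\beta(1+\sigma u)\sqrt{\beta-u}}<0 .$$
Hence $\mu\le\rho$, and part 1 is proved.

On $[0,b]$ we have $\int\log|z-u|\,d\omega_b=\log(b/4)$. On $[0,\beta]$ we have $\int\log|z-u|\,d\omega^\sigma=\log|z+\sigma|-2t$, because $2t$ is the value at $-\sigma$ of the Green function of $\mathbb C\setminus[0,\beta]$ with pole at infinity [15]. So on $[0,\beta]$,
$$V=\int_\beta^\infty\log(b/\beta)\,|T'(b)|\,db-2ts_\beta=-\Phi_\beta .$$

For $z>\beta$, the Cauchy transforms of the same measures give
$$\sqrt z\,V'(z)=\int_\beta^z\frac{|T'(b)|\,db}{\sqrt{z-b}}-T(\beta)\frac{\sqrt{z-\beta}}{z+\sigma}.$$
There is a positive measure $\chi$ on $[0,\infty)$ with $|T'(b)|=\frac12\int(b+v)^{-3/2}d\chi(v)$. It is a point mass at $0$ if $\theta=2$, and a multiple of $v^{-\alpha-1/2}dv$ otherwise. Then $T(\beta)=\int(\beta+v)^{-1/2}d\chi$, and integration in $b$ yields
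$$V'(z)=\sqrt{\frac{z-\beta}z}\;\frac1{z+\sigma}\int\frac{\sigma-v}{z+v}\,\frac{d\chi(v)}{\sqrt{\beta+v}} .$$
If $\sigma=-1$, then $V$ increases on $(\beta,1)$ and decreases on $(1,\infty)$. If $\sigma=1$, the integral multiplied by $z+1$ is strictly decreasing in $z$, so $V'$ changes sign at most once, from plus to minus. Since $V(\beta)=-\Phi_\beta$ and $V(\infty)=0$, part 2 follows. ∎

## 5. The convergence curve

Starting from zero, let $\mathbf x_k$ minimize $\|\mathbf x-\mathbf x_k\|_A$ over the $k$-dimensional Krylov space of $P^{-1}A$ and $P^{-1}\mathbf b$. This is the PCG iterate. When $P$ is indefinite, the usual recurrences produce the same vector unless they break down, and we take the minimizer as the definition. Put
$$E_k=\sup_{0\ne\mathbf b\in\mathcal S}\frac{\|\mathbf x-\mathbf x_k\|_A}{\|\mathbf x\|_A}.$$

In the variable $\nu$, the residual polynomials are the functions $q(\nu)/(\nu+\sigma)^k$ with $q$ monic of degree $k$. For any such $q$ and any $k+1$ distinct eigenvalues $z_i$,
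$$\Bigl(\sum_iw_i\Bigr)^{-1}\le E_k\le\max_j\frac{|q(\nu_j)|}{|\nu_j+\sigma|^k},\qquad w_i=\frac{|z_i+\sigma|^k}{\prod_{l\ne i}|z_i-z_l|}.\tag{5}$$
The lower bound is the classical one of [12]. To check it, take a solution $\mathbf x$ with components $\sqrt{w_i}$ along the corresponding $A$-orthonormal eigenvectors. Then apply the Cauchy–Schwarz inequality to the identity $\sum_iq(z_i)/\prod_{l\ne i}(z_i-z_l)=1$.

We shall choose the $z_i$ according to a thinned version of $\mu$. Fix an admissible $\beta$, an exponent $\alpha'\in(\alpha,1)$, a small $\eta>0$ and a large $L$. Define
$$d\mu'=\min\{1,(L/u)^{\alpha'-\alpha}\}\,d\mu\quad\text{on }[\eta,\infty),$$
and let $s'$ be its mass. Also put
$$Q(z)=\max\{\log|1+\sigma/z|,-L\},\qquad \tilde V(z)=\int\log|1-u/z|\,d\mu'(u)-s'Q(z).$$
The removed measure $\mu-\mu'$ is at most $Cu^{-1/2}du$ on $(0,\eta)$ plus $\rho$ on $(L,\infty)$. Hence, as $\eta\to0$ and $L\to\infty$, we have $s'\to s_\beta$, and $\tilde V\to V$ uniformly on $(0,\infty)$ outside any neighbourhood of $-\sigma$. If $\sigma=-1$, then $\tilde V\ge1$ in a small neighbourhood of $1$. In both cases,
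$$\tilde V\ge\min\{V,1\}-o(1)\quad\text{uniformly on }[\eta,\infty).\tag{6}$$

**Lemma 5.1.** *Fix these parameters, let $k=\lfloor Ns'\rfloor-1$, and define $u_i$ by $N\mu'([u_i,\infty))=i$ for $1\le i\le k+1$. There are distinct eigenvalues $z_i\asymp u_i\asymp(N/i)^{1/\alpha'}$ whose weights in (5) satisfy, uniformly in $i$,*
$$\log w_i\le-N\tilde V(u_i)+o(1)\,i+C\log(i+1).$$

*Proof.* Define $u_l$ by the same formula for real $l\in(0,Ns']$. The density of $\mu'$ is comparable to $u^{-\alpha'-1}$ on $[\eta,\infty)$. So $u_l\asymp(N/l)^{1/\alpha'}$ and $-d\log u_l/dl\asymp1/l$.

Because $\mu'\le\rho$, the integers $j_i=\lceil Nu_i^{-\alpha}\rceil$ are distinct. They lie between $cN^{1-\alpha/\alpha'}$ and $CN$. Make the deletions of Lemma 3.2 with threshold $\eta/2$, and let $z_i$ be the $j_i$-th largest remaining eigenvalue. By Lemma 3.1,
$$z_i=u_i(1+O(\kappa)),\qquad\kappa=N^{-\alpha(1-\alpha/\alpha')}.$$

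We compare $\log|1-z_l/z_i|$ with $\log|1-u_l/u_i|$. Take a large constant $K$. There are at most $2K\kappa i$ indices with $0<|l-i|<K\kappa i$. For each of them both logarithms are $O(\log n)$, by Lemma 3.2. For the other indices the difference is

- $O(\kappa)$ if $l<i/2$;
- $O(\kappa i/|l-i|)$ if $i/2\le l\le2i$;
- $O(\kappa(i/l)^{1/\alpha'})$ if $l>2i$.

The total difference is therefore $O(\kappa i\log n)=o(1)\,i$.

The function $l\mapsto\log|1-u_l/u_i|$ decreases for $l<i$. For $l>i$ it increases and is negative. Consequently
$$\sum_{l\ne i}\log|1-u_l/u_i|\ \ge\int_1^{Ns'}\log|1-u_l/u_i|\,dl\ \ge\ N\!\int\log|1-u/u_i|\,d\mu'(u)-C\log(i+1).$$

Finally, $Q$ is a bounded Lipschitz function of $1/z$ on $[\eta/2,\infty)$, and $N/u_i\le Ci$. So
$$k\log|1+\sigma/z_i|\le Ns'Q(u_i)+C\kappa i+C .$$
Since $\log w_i=k\log|1+\sigma/z_i|-\sum_{l\ne i}\log|1-z_l/z_i|$, the lemma follows. ∎

**Theorem 5.1.** *Assume (F) and the hypotheses of Table 1. Let $n\to\infty$ and $k/N\to s\in[0,\infty)$.*

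1. *We have $N^{-1}\log E_k\to-\Phi(s)$, with $\Phi$ given by (3). The same limit holds in probability for the relative error with a standard Gaussian $\mathbf b\in\mathcal S$.*
2. *If $\theta>2$ and $s<s_*$, then $E_k\to1$.*

*Proof. Upper bound in part 1.* Since $E_k\le1$, we may assume $s=s_\beta>s_*$. Fix a small $\eta>0$. Let $q$ vanish at all the $\nu_j>\beta$ and at the $O(1)$ eigenvalues below $-\eta$. Place its remaining zeros at quantiles of $\mu|_{[0,\beta]}$.

By Lemma 3.1, the counting measure of the zeros, divided by $N$, converges weakly to $\mu$. The same lemma and the bound $|\nu_j|\le Cn^{2m}$ show that $\log(1+|u|)$ is uniformly integrable for these measures. The principle of descent, that is, upper semicontinuity of logarithmic integrals [15], and (5) now give
$$\limsup N^{-1}\log E_k\le\max_{[-\eta,\beta]}V .$$
The right side tends to $-\Phi(s)$ as $\eta\to0$.

*Lower bound in part 1.* Choose $s_\beta>\max\{s,s_*\}$ and $\epsilon>0$. By (6) and Lemma 4.1, we can choose $\eta$ and $L$ so that $s'>s$ and $\tilde V\ge-\Phi_\beta-\epsilon$ on $[\eta,\infty)$. As $E_k$ is nonincreasing in $k$, Lemma 5.1 and (5) give
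$$\liminf N^{-1}\log E_k\ge-\Phi_\beta-\epsilon .$$
Now let $\epsilon\to0$ and $s_\beta\downarrow\max\{s,s_*\}$.

For Gaussian $\mathbf b$, the component of $\mathbf x$ along an $A$-unit eigenvector $\mathbf y$ is $\mathbf y^T\mathbf b$, whose variance is at least $1/\|A\|_2$. With probability tending to 1, all these components exceed $n^{-2}$ in modulus and $\|\mathbf x\|_A\le n^C$. The relative error then lies between $n^{-C}E_k$ and $E_k$, which proves the last claim of part 1.

*Part 2.* Choose $t$ slightly below $t_*$, so that $\beta$ is admissible, $s_\beta>s$ and $\Phi_\beta<0$. Since $\theta>2$, we can take $\alpha<\alpha'<1/2$. We claim that, for suitable $\eta$ and $L$, we have $s'>s$ and
$$\tilde V(z)\ge cz^{-\alpha'}\qquad(z\ge\eta).\tag{7}$$
For large $z$, uniformly in $\eta$ and $L$,
$$\tilde V(z)=\alpha\int_0^\infty\log|1-u/z|\;\min\{u,L\}^{\alpha'-\alpha}\,u^{-\alpha'-1}\,du+O(1/z).$$
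The logarithm is negative for $u<2z$ and positive for $u>2z$. The factor $\min\{u,L\}^{\alpha'-\alpha}$ is nondecreasing, and it is at least 1 at $u=2z$. So the integral is at least
$$\int_0^\infty\log|1-u/z|\,u^{-\alpha'-1}du=\frac\pi{\alpha'}\cot(\pi\alpha')\,z^{-\alpha'}>0 .$$
This proves (7) for $z\ge K$, with $K$ independent of $\eta$ and $L$. On $[0,K]$ the function $V$ has a positive lower bound by Lemma 4.1, so (6) completes the proof of (7).

By (7) we have $N\tilde V(u_i)\ge ci$. Lemma 5.1 then gives $w_i\le Ce^{-ci/2}$, and so $\sum w_i\le C$.

Now adjoin the node $z_0=\nu_1$, which is at least $cN^\theta$ by Lemma 3.1. Since $1/\alpha'<\theta$, we have
$$\sum_{i\ge1}(1+z_i)=O(N^{1/\alpha'})=o(z_0).$$
In (5), the old weights are multiplied by $|z_i+\sigma|/(z_0-z_i)$, which tends to 0 uniformly. The new weight is $\prod_{i\ge1}|z_0+\sigma|/(z_0-z_i)$, which tends to 1. Hence $E_{\lfloor Ns'\rfloor}\to1$, and part 2 follows from $s'>s$. ∎

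**Corollary 5.1.** *Under the same hypotheses, fix $\epsilon\in(0,1)$. If $\theta>2$, the least $k$ with $E_k\le\epsilon$ is $(s_*+o(1))N$. If $\theta=2$, it is at most $(\pi/2+o(1))N$.*

## 6. Examples and comparisons

For $\theta=2$, formula (3) reduces to
$$s=\frac\pi2\cosh t,\qquad\Phi=\pi(t\cosh t-\sinh t).$$
For $\theta=4$, we find $s_*\approx2.495$ if $\sigma=1$ and $s_*\approx2.541$ if $\sigma=-1$.

Table 2 applies these formulas to the slow cases reported in [17], where $\mathbf b$ is the vector of ones. The column "curve" gives the solution $k$ of $N\Phi(k/N)=\log10^7$. We have run no new experiments.

**Table 2.**

| $f$ | $P$ | $s_*N$ | $n$ | curve | reported in [17] |
|---|---|---|---|---|---|
| $1-e^{-x^2}$ | $C_{\rm opt}$ | $0.26\,n^{1/2}$ | 128, 512 | 9, 14 | 10, 17 |
| $(2-2\cos x)^2$ | $\tau_{\rm opt}$ | $\frac12\,n^{1/2}$ | 32, 128 | 9, 13 | 10, 16 |
| $(2-2\cos x)^2$ | $C_{\rm opt}$ | $0.56\,n^{3/4}$ | 32, 128 | 11, 25 | 14, 31 |
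| $x^4$ | $\tau(A)$ | $0.995\,n^{1/2}$ | 128, 512 | 15, 26 | 22, 88 |
| $x^4$ | $C_{\rm opt}$ | $0.73\,n^{3/4}$ | 128, 512 | 32, 83 | 77, 406 |

The comparison is only indicative. Theorem 5.1 ignores polynomial factors, and the experiments stop on the Euclidean residual. The first three rows agree reasonably well. In the last two the reported counts are much larger. We suspect that rounding errors are responsible, but our analysis does not cover them.

## 7. Are the negative eigenvalues to blame?

Let $f=x^4$ and let $n$ be large and even. Then $N=\sqrt{n/2\pi}$, and $\sigma=1$ on the symmetric class. By Lemma 2.1, $\tau(A)$ is positive definite on that class. It has $(1+o(1))N$ negative eigenvalues, and all their eigenvectors are skew-symmetric. An exact iteration with a symmetric right-hand side, such as the vector of ones, never meets them.

By Corollary 5.1, the worst-case counts are asymptotically $0.995\sqrt n$ on the definite class and $1.014\sqrt n$ on the indefinite one, to three decimals. In exact arithmetic, indefiniteness thus costs less than two percent. The slowdown comes from the size of the error $|f'(\pi)|/(\pi n^2)$, which the corner at $\pi$ creates in the eigenvalues near the zero. Its sign hardly matters. For $1-e^{-x^2}$ this error has the same order as $f(\pi/(n+1))$, so the scale $N$ stays bounded.

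The same reasoning ranks the two τ matrices. For $m\ge3$ and $f$ with a corner at $\pi$ as in Table 1, the natural matrix needs order $n^{1-1/m}$ steps, even on its indefinite class. The optimal matrix is always positive definite, yet it needs the larger order $n^{1-1/(2m-2)}$.

Two cases are not settled here. For $\theta=2$ we have found the convergence curve on the exponential scale, but not the exact count for a fixed tolerance. If the two parity classes are iterated together, our lower bounds for $E_k$ remain valid, but we have not determined the constant.

## References

[1] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method", *Numer. Math.*, 48, pp. 499–523 (1986).

[2] B. Beckermann and A.B.J. Kuijlaars, "Superlinear convergence of conjugate gradients", *SIAM J. Numer. Anal.*, 39, pp. 300–329 (2001).

[3] B. Beckermann and A.B.J. Kuijlaars, "On the sharpness of an asymptotic error estimate for conjugate gradients", *BIT*, 41, pp. 856–867 (2001).

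[4] D. Bini and F. Di Benedetto, "A new preconditioner for the parallel solution of positive definite Toeplitz systems", *Proc. 2nd ACM SPAA*, pp. 220–223 (1990).

[5] V.S. Buyarov and E.A. Rakhmanov, "Families of equilibrium measures in an external field on the real axis", *Sb. Math.*, 190, pp. 791–802 (1999).

[6] R.H. Chan and M.-C. Yeung, "Circulant preconditioners for Toeplitz matrices with positive continuous generating functions", *Math. Comp.*, 58, pp. 233–240 (1992).

[7] R.H. Chan, A.M. Yip and M.K. Ng, "The best circulant preconditioners for Hermitian Toeplitz systems", *SIAM J. Numer. Anal.*, 38, pp. 876–896 (2000).

[8] T.F. Chan, "An optimal circulant preconditioner for Toeplitz systems", *SIAM J. Sci. Statist. Comput.*, 9, pp. 766–771 (1988).

[9] F. Di Benedetto, "Analysis of preconditioning techniques for ill-conditioned Toeplitz matrices", *SIAM J. Sci. Comput.*, 16, pp. 682–697 (1995).

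[10] F. Di Benedetto and S. Serra Capizzano, "A unifying approach to abstract matrix algebra preconditioning", *Numer. Math.*, 82, pp. 57–90 (1999).

[11] P.D. Dragnev and E.B. Saff, "Constrained energy problems with applications to orthogonal polynomials of a discrete variable", *J. Anal. Math.*, 72, pp. 223–259 (1997).

[12] A. Greenbaum, "Comparison of splittings used with the conjugate gradient algorithm", *Numer. Math.*, 33, pp. 181–194 (1979).

[13] D. Noutsos, S. Serra-Capizzano and P. Vassalos, "Essential spectral equivalence via multiple step preconditioning and applications to ill conditioned Toeplitz matrices", arXiv:1404.5332.

[14] E.A. Rakhmanov, "Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable", *Sb. Math.*, 187, pp. 1213–1228 (1996).

[15] E.B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, Berlin, 1997.

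[16] S. Serra, "On the extreme eigenvalues of Hermitian (block) Toeplitz matrices", *Linear Algebra Appl.*, 270, pp. 109–129 (1998).

[17] S. Serra, "Superlinear PCG methods for symmetric Toeplitz systems", *Math. Comp.*, 68, pp. 793–803 (1999).

[18] E.E. Tyrtyshnikov, "Circulant preconditioners with unbounded inverses", *Linear Algebra Appl.*, 216, pp. 1–23 (1995).
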